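\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rf}{\par\noindent\hangindent=1.5em}

\begin{document}

\title{When Deterministic Point Sets Can Replace the Gibbs Sampler:
Marginals of Weakly Dependent Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many log-likelihood evaluations a deterministic method needs to find all $s$ marginal densities of a posterior on a cube to accuracy $\eps$. The prior is any product measure, and the posterior is assumed to satisfy Dobrushin's condition, so that the Gibbs sampler mixes rapidly. The answer is governed by $\Gamma_k$, the total size of the mixed derivatives of order $k$ of the log-likelihood that involve any one parameter. First, if $\Gamma_k\le A^k$ for all $k$, an explicit algorithm based on low discrepancy points and anchored f-ANOVA uses at most $s(\eps^{-1}\log s)^C$ evaluations. The exponent $C$ is large, but depends only on $A$ and the Dobrushin constant. Second, geometric growth is the threshold: under bounds $\Gamma_k\le M_k$ with $M_k^{1/k}\to\infty$, no deterministic algorithm is polynomial in $s$ and $1/\eps$. If only the orders $k\le K$ are bounded, the logarithm of the number of evaluations is $\min\{s,\eps^{-1/(K-2)}\}$ up to logarithmic factors for $K\ge3$, and the number is exponential in $s$ for $K=2$. Third, the points must be adapted to the posterior: even under geometric growth, point sets fixed in advance cannot have polynomial size.
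\end{abstract}

\section{Introduction}

Grid based methods, of which INLA (Rue et al.\ 2009) is the best known, compute posterior marginals from evaluations at a deterministic set of points. They are usually confined to about five parameters. Joshi, Brown and Joe (2016) replaced the grid by a Korobov lattice, tuned the lattice by anchored functional ANOVA (f-ANOVA), and obtained accurate marginals of product densities in $10$ and $12$ dimensions; see also Brown et al.\ (2021). Their aim was a deterministic alternative to Markov chain Monte Carlo (MCMC) in higher dimensions, but their theorems concern a fixed dimension. This leaves two questions. For which posteriors can such an alternative have a cost that is polynomial in the dimension and the inverse error? And must the points be adapted to the posterior, a possibility they raise in closing?

Two bodies of theory bear on these questions. The first is quasi-Monte Carlo. Its dimension independent bounds require the importance of the coordinates to decay; see Sloan and Wo\'zniakowski (1998) and, for posteriors, Scheichl et al.\ (2017). This excludes even a product of identical factors. Markov chains driven by suitably equidistributed points are consistent (Chen, Dick and Owen 2011), but consistency does not bound the cost as the dimension grows.

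The second is deterministic approximate counting. Chen et al.\ (2024) give polynomial algorithms for finite spin systems of bounded degree under a Dobrushin type condition. Without a degree bound, Barvinok and Barvinok (2021) obtain quasi-polynomial time for Ising models. Polynomial time has recently been reached for dense Ising models (Yi 2026) and for spin systems on graphs at high temperature (Yin and Zhang 2026). For continuous variables, Gamarnik and Smedira (2024) obtain time $s^{O(\log s)}$ for models of bounded degree with nearly constant potentials and bounded gradients. The results just quoted concern models given as an explicit list of terms, each in a bounded number of variables. A grid based method has no such list. It sees only values of a function in which all subsets of the parameters may interact.

In this paper we answer both questions for posteriors on a cube that have a product prior and satisfy Dobrushin's condition. Let $\Gamma_k$ be the total size of the mixed derivatives of order $k$ of the log-likelihood that involve any one parameter (see (\ref{profile})). We prove the following.
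\begin{enumerate}
\item[(a)] If $\Gamma_k\le A^k$ for all $k$, then all marginals can be computed to accuracy $\eps$ from $s(\eps^{-1}\log s)^C$ evaluations, in polynomial time (Theorem \ref{main}). We assume no log-concavity, sparsity or decay of importance.
\item[(b)] Under bounds $\Gamma_k\le M_k$ with $M_k^{1/k}$ nondecreasing, polynomially many deterministic evaluations suffice \emph{if and only if} $M_k^{1/k}$ is bounded (Theorem \ref{dichotomy}). When only finitely many orders are bounded, we determine the logarithm of the number of evaluations up to logarithmic factors (Theorem \ref{finite}). By contrast, the Gibbs sampler is polynomial as soon as $\Gamma_1$ and $\Gamma_2$ are bounded.
\item[(c)] Even in the setting of (a), grids, lattices and all other point sets fixed in advance need more than polynomially many points (Theorem \ref{fixed}).
\end{enumerate}

Several tools are borrowed. Analytic continuation from a weakly coupled model is the idea of Barvinok (2016). The contraction argument extends that of Dobrushin (1968) and F\"ollmer (1982) to mixed differences and complex kernels; complex Markov chains were used by Liu et al.\ (2024). The point sets come from Alon et al.\ (1992) and Even et al.\ (1998). Smoothed distance functions were used for lower bounds by Hinrichs et al.\ (2014). The main new device rewrites a damped Gibbs sampler as an integrand whose variation is bounded independently of both the dimension and the number of sweeps.

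The rest of this section introduces the point sets and the notation. Section 2 describes the algorithm and Section 3 proves that it converges at the stated cost. Section 4 establishes the limits of deterministic methods. Examples and a discussion follow in Sections 5 and 6, and three lemmas are proved in the appendices.

\subsection{Low discrepancy point sets}

A \emph{corner of order $k$} in $[0,1)^D$ is a set obtained by restricting $k$ coordinates to intervals of the form $[a,1)$ or $(a,1)$. Let $\mathcal K$ be the uniformly closed, absolutely convex hull over $\mathbb C$ of the functions $3^{-k}1_J$, where $J$ is a corner of order $k\ge0$. Put
\[
\|F\|_*=\inf\{c>0: F\in c\mathcal K\}.
\]
This is a weighted form of the variation of Hardy and Krause. We have $\|F\|_\infty\le\|F\|_*$ and $\|1\|_*=1$, and the triangle inequality extends to infinite series. Corners of orders $k$ and $k'$ intersect in a corner of order at most $k+k'$, so
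\[
\|FG\|_*\le\|F\|_*\|G\|_*.
\]
The following Koksma--Hlawka inequality is proved in Appendix A1.

\begin{lem}\label{points}
There is an absolute constant $C_0$ with the following property. For $D\ge3$ and $0<\eta\le1/2$, one can construct in $D(\eta^{-1}\log D)^{C_0}$ operations a list $\mathcal P=\mathcal P(D,\eta)$ of at most $(\eta^{-1}\log D)^{C_0}$ points such that
\[
\Big|\frac1{|\mathcal P|}\sum_{U\in\mathcal P}F(U)-\int_{[0,1)^D}F(U)\,dU\Big|\le\eta\|F\|_*.
\]
\end{lem}

\subsection{Notation}

Let $\Theta=[0,1]^s$ with $s\ge3$. The prior is $\mu=\mu_1\otimes\dots\otimes\mu_s$, where the $\mu_i$ are arbitrary probability measures on $[0,1]$ with known quantile functions $Q_i$. They may be skewed, multi-modal or discrete, and may absorb any known univariate factors of the likelihood. The posterior is
\[
\pi(d\theta)=Z^{-1}e^{\ell(\theta)}\mu(d\theta).
\]
For $u\subseteq\{1,\dots,s\}$ write $\partial_u=\prod_{j\in u}\partial/\partial\theta_j$ and $z^u=\prod_{j\in u}z_j$. We assume that all $\partial_u\ell$ are continuous, and define
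\begin{equation}\label{profile}
\Gamma_k(\ell)=\max_i\sum_{u\ni i,\ |u|=k}\|\partial_u\ell\|_\infty,\qquad k\ge1.
\end{equation}
No variable is differentiated twice, and the sum runs only over sets containing one given parameter.

Let $\theta^{i\leftarrow y}$ be $\theta$ with its $i$th coordinate replaced by $y$. The full conditional and marginal densities with respect to $\mu_i$ are
\[
p_i(y|\theta)=\frac{e^{\ell(\theta^{i\leftarrow y})}}{\int e^{\ell(\theta^{i\leftarrow y'})}\mu_i(dy')},
\]
\[
\pi_i(y)=\frac1Z\int e^{\ell(\theta^{i\leftarrow y})}\mu(d\theta)=\int p_i(y|\theta)\,\pi(d\theta),\qquad y\in[0,1].
\]
We also regard $p_i$ as the function $\theta\mapsto p_i(\theta_i|\theta)$ on $\Theta$. If $\Gamma_1\le A$, both densities lie in $[e^{-A},e^A]$ and are $Ae^A$-Lipschitz in $y$.

Let $c_{ij}$ be the largest total variation distance between the $i$th full conditionals at two points that differ only in coordinate $j$. \emph{Dobrushin's condition} is
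\begin{equation}\label{dob}
\max_i\sum_{j\ne i}c_{ij}\le\rho,\qquad\text{where }0<\rho<1.
\end{equation}
Write $\osc g=\sup|g(y)-g(y')|$. Two densities with log-ratio $g$ are at total variation distance at most $\frac14\osc g$. Indeed, the exponential family that joins them moves at speed $\frac12\mathbb E|g-\mathbb Eg|\le\frac14\osc g$. Hence
\begin{equation}\label{suff}
\Gamma_2(\ell)\le4\rho\quad\text{implies (\ref{dob}).}
\end{equation}

Fix $\rho$ and a sequence $M_k\in(0,\infty]$, and consider all pairs $(\mu,\ell)$ that satisfy (\ref{dob}) and $\Gamma_k(\ell)\le M_k$ for every $k$. A deterministic algorithm knows $\mu$ and may choose each evaluation point using the values already seen. For $0<\eps\le1/2$, let $N(\eps,s)$ be the least worst case number of evaluations of $\ell$ with which it can return functions satisfying $\max_i\|\hat\pi_i-\pi_i\|_\infty\le\eps$. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of an elementary function or of some $Q_i$. Constants $c,C$ may change from line to line. They depend only on $\rho$ and on the parameters $A$ and $K$ below.

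\section{Approximating the marginals using deterministic point sets}

Throughout Sections 2 and 3 we assume (\ref{dob}) and
\begin{equation}\label{geo}
\Gamma_k(\ell)\le A^k\quad\text{for all }k\ge1,\qquad\text{where }A\ge1.
\end{equation}
We fix the constants
\[
\lambda=\frac{e^{-2A}}{16A^2},\quad W=2e^A,\quad B=\frac{3W}\lambda,\quad L=3000B,\quad t_0=\frac{\lambda}{52LW}.
\]

\subsection{Anchored f-ANOVA and the damped Gibbs sampler}

Let $R_jf(\theta)=f(\theta^{j\leftarrow0})$ and $D_j=I-R_j$. The f-ANOVA components of $f$ anchored at $0$ (Kuo et al.\ 2010) are
\[
f_u(x)=\Big(\prod_{j\in u}D_j\prod_{j\notin u}R_j\Big)f(x)=\int_{[0,x_u]}\partial_uf(a_u;0)\,da_u.
\]
We collect them in the polynomial
\[
\tilde f(x,z)=\sum_uf_u(x)z^u=\prod_j(R_j+z_jD_j)f(x),\qquad z\in\mathbb C^s.
\]
For $\xi\in\{0,1\}^s$ we have $\tilde f(x,\xi)=f(\xi x)$, where $\xi x=(\xi_1x_1,\dots,\xi_sx_s)$. For $z\in[0,1]^s$, $\tilde f(x,z)$ is the mean of $f(\xi x)$ over independent Bernoulli($z_j$) variables $\xi_j$.

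A \emph{mixed difference} $\Delta_uf$ is obtained by taking, for each $j\in u$, the difference between two chosen values of $\theta_j$. Let $\gamma_u(f)$ be the supremum of $|\Delta_uf|$ over all choices of all coordinates. Then $\gamma_\emptyset(f)=\|f\|_\infty$ and $\gamma_u(f)\le\|\partial_uf\|_\infty$. For $z\in[0,1]^s$, the mixed derivative of $\tilde f(x,z)$ in the variables $z_u$ is an average of differences $\Delta_uf$. Taylor's theorem for $\tau\mapsto\tilde f(x,\tau\xi)$ therefore gives, for every bounded $f$,
\begin{equation}\label{taylor}
\Big|f(\xi x)-\sum_{|u|<k}f_u(x)\xi^u\Big|\le\sum_{|u|=k}\gamma_u(f)\xi^u.
\end{equation}
The same argument applies with any other anchor.

For $t\in\mathbb C$ put $f^t=\sum_ut^{|u|}f_u$. Applying these constructions to $p_i(y|\cdot)$ defines $\tilde p_i(y|x,z)$ and $p_i^t(y|\theta)$. By linearity, both have $\mu_i$-integral one in $y$. Define
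\[
E_i^th(\theta)=\int h(\theta^{i\leftarrow y})\,p_i^t(y|\theta)\,\mu_i(dy),\qquad P_t=E_1^t\cdots E_s^t.
\]
Thus $P_1$ is one sweep of the Gibbs sampler. For $t\in[0,1]$, each update of $P_t$ sees each other parameter with probability $t$, and sees the anchor otherwise. Given a number of sweeps $T$, a coordinate $j$ and a point $y$, put
\[
F(t)=F_{j,y}(t)=\big(P_t^{\,T}p_j^t(y|\cdot)\big)(0).
\]
This is a polynomial in $t$, and $F(1)$ approximates $\pi_j(y)$.

\subsection{Using low discrepancy points}

The output of a Gibbs sampler can be a very rough function of the uniform variables that drive it, because each draw depends steeply or discontinuously on earlier draws. We remove this dependence by drawing each position $x_i$ from the \emph{prior}. The interactions are carried instead by a complex \emph{mark} $z_i$. It has the moments of a Bernoulli variable, yet depends holomorphically on its mean.

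Let $\omega(U)$, $U\in[0,1)$, run once round the unit circle at constant speed, starting from $1$. Define
\begin{equation}\label{zeta}
\zeta(U,w)=\frac1\sigma+w+\sum_{n\ge1}\frac{(-1)^n}{n}\binom{nw}{n+1}\sigma^n,\qquad\sigma=\frac{\omega(U)}{132B}.
\end{equation}

\begin{lem}\label{coin}
(a) For $|w|\le B$ the series converges geometrically, uniformly in $U$ and $w$, and $|\zeta|\le L$. If $w$ is a function on $[0,1)^D$ with $\|w\|_*\le B$, then $\|\zeta(U_m,w)\|_*\le L$ for each coordinate $U_m$.

(b) If $|w|\le B$ and $H$ is holomorphic on $|z|<2L$, then
\[
\int_0^1H(\zeta(U,w))\,dU=(1-w)H(0)+wH(1).
\]
\end{lem}

The marks are large, so they can be used only for small $t$. We reach $t=1$ by polynomial extrapolation. Let $\Omega_\delta$ be the set of complex numbers within distance $\delta$ of $[0,1]$.

\begin{lem}\label{extra}
(a) Let $x_*\in\mathbb C$ and $h>0$ satisfy $|x_*|+2h<1$. Let $\beta_1,\dots,\beta_n$ be the Lagrange weights for evaluation at $x_*$ from the nodes $ah/n$, $1\le a\le n$. Then $\sum_a|\beta_a|\le(2e/h)^n$, and every $g$ holomorphic near the closed unit disc satisfies
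\[
\Big|g(x_*)-\sum_a\beta_ag(ah/n)\Big|\le\frac1{1-|x_*|}\Big(\frac{|x_*|+h}{1-h}\Big)^n\max_{|x|\le1}|g(x)|.
\]
(b) Given $\delta>0$, there is $C=C(\delta,t_0)$ such that, for $0<\eps\le1/2$, there are $n\le C\log(1/\eps)$ explicit nodes $t_a\in[0,t_0]$ and weights with $\sum_a|\beta_a|\le\eps^{-C}$ for which every polynomial $F$ satisfies
\[
\Big|F(1)-\sum_a\beta_aF(t_a)\Big|\le\eps\max_{\Omega_\delta}|F|.
\]
\end{lem}

These lemmas are proved in Appendices A2 and A3.

\medskip
\noindent\underline{\textbf{Algorithm: marked sweeps}} (input $t\in[0,t_0]$ and $U\in[0,1)^{2sT}$)
\begin{enumerate}
\item Set $x=0$ and $z=0$.
\item Repeat $T$ times: for $i=1,\dots,s$, take the next two unused coordinates $U',U''$ of $U$ and set
\[
x_i\leftarrow Q_i(U'),\qquad w\leftarrow\tilde p_i(x_i|x,tz),\qquad z_i\leftarrow\zeta(U'',w).
\]
\item Return $Y_{j,y}(t,U)=\tilde p_j(y|x,tz)$ for the required pairs $(j,y)$.
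\end{enumerate}

\noindent\underline{\textbf{New algorithm: all marginals}}
\begin{enumerate}
\item Generate the point set $\mathcal P(2sT,\eta)$ and the nodes $t_a$.
\item Run the marked sweeps for every node $t_a$ and every point $U$, for all $j$ and all $y$ in an equally spaced subset of $[0,1]$.
\item Average over $U$, combine the averages with the weights $\beta_a$, and take real parts.
\item Interpolate linearly in $y$ to obtain $\hat\pi_j$.
\end{enumerate}
Theorem \ref{eval} shows how to compute $\tilde p_i$ from values of $\ell$. The parameters are chosen in the proof of Theorem \ref{main}.

\section{Convergence theorems}

We first transfer (\ref{geo}) to the full conditionals. Put
\[
\|f\|_\lambda=\sum_u\lambda^{|u|}\|\partial_uf\|_\infty,
\]
so that $|\tilde f(x,z)|\le\|f\|_\lambda$ whenever all $|z_j|\le\lambda$.

\begin{lem}\label{cond}
$\|p_i\|_\lambda\le W$, and hence $\|p_i(y|\cdot)\|_\lambda\le W$, for all $i$ and $y$.
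\end{lem}

\begin{proof}
Let $|f|_\lambda=\|f\|_\lambda-\|f\|_\infty$. The chain rule writes $\partial_u\phi(g)$ as a sum over the partitions of $u$, and gives
\begin{equation}\label{chain}
|\phi(g)|_\lambda\le\sum_{n\ge1}\|\phi^{(n)}(g)\|_\infty\frac{|g|_\lambda^n}{n!}.
\end{equation}
We have $1/p_i=g=\int e^{h_y}\mu_i(dy)$, where $h_y(\theta)=\ell(\theta^{i\leftarrow y})-\ell(\theta)$. For every $u$, $\|\partial_uh_y\|_\infty\le\|\partial_{u\cup\{i\}}\ell\|_\infty$. Thus $|h_y|\le A$ and
\[
|h_y|_\lambda\le\sum_{k\ge2}\lambda^{k-1}A^k+\sum_{k\ge1}\lambda^kA^k\le4\lambda A^2=e^{-2A}/4.
\]
By (\ref{chain}), $|g|_\lambda\le e^A(\exp(e^{-2A}/4)-1)\le e^{-A}/2$. Since $g\ge e^{-A}$, a second use of (\ref{chain}) gives $|1/g|_\lambda\le\sum_{n\ge1}e^{A(n+1)}(e^{-A}/2)^n=e^A$. Finally $\|p_i\|_\infty\le e^A$.
\end{proof}

Since $2Lt_0\le\lambda$, it follows that the marked sweeps are well defined from any state with all $|z_j|\le2L$. They always produce $|w|\le W$ and new marks of modulus at most $L$.

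The next theorem is the only step of the upper bound that uses Dobrushin's condition.

\begin{thm}\label{analytic}
There is $\delta=\delta(A,\rho)>0$ such that, for all $s,T,j$ and $y$,
\[
\max_{\Omega_\delta}|F|\le W\qquad\text{and}\qquad|F(1)-\pi_j(y)|\le\rho^TW/\lambda.
\]
\end{thm}

\begin{proof}
Write $t=t'+\tau$ with $t'\in[0,1]$ and $|\tau|\le\delta$. Since $\Delta_mR_m=0$ and $\Delta_mD_m=\Delta_m$,
\begin{equation}\label{expand}
\Delta_uf^t=t^{|u|}\sum_{v\cap u=\emptyset}\tau^{|v|}\Big[\prod_{m\notin u\cup v}(R_m+t'D_m)\prod_{m\in v}D_m\,\Delta_uf\Big].
\end{equation}
The bracket is an average of mixed differences of $f$ over $u\cup v$, with weights that do not depend on $f$.

Fix $i$, take $f=p_i(y'|\cdot)$, and view the bracket as a function of $y'$. Only sets $u,v$ not containing $i$ contribute. If $u=v=\emptyset$, the bracket is a probability density. Otherwise it has integral zero and is bounded by $\|\partial_{u\cup v}p_i\|_\infty$. If $u=\{m\}$ and $v=\emptyset$, it is real and its positive and negative parts each have mass at most $c_{im}$. Put
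\[
a_u=(1+\delta)^{|u|}\sum_{v\cap u=\emptyset}\delta^{|v|}b_{u,v},
\]
where $b_{\emptyset,\emptyset}=0$, $b_{\{m\},\emptyset}=c_{im}$, and $b_{u,v}=\|\partial_{u\cup v}p_i\|_\infty$ in all other cases. Then every bounded complex function $\varphi$ of $y'$ satisfies
\[
\Big|\int\varphi\,\Delta_up_i^t\,d\mu_i\Big|\le a_u\osc\varphi+1_{\{u=\emptyset\}}\|\varphi\|_\infty.
\]
The product rule for differences now gives, for every bounded $h$,
\begin{equation}\label{rec}
\gamma_u(E_i^th)\le\gamma_u(h)+\sum_{v\subseteq u}a_v\,\gamma_{(u\setminus v)\cup\{i\}}(h)\qquad(i\notin u),
\end{equation}
while $\gamma_u(E_i^th)=0$ if $i\in u$.

Take $0<r\le\lambda/3$ and $\delta=r^2$, so that $(1+\delta)r+\delta\le3r$. Grouping terms according to $u\cup v$ and using (\ref{dob}) and Lemma \ref{cond},
\[
\sum_ua_ur^{|u|}\le(1+\delta)\rho r+\frac{W\delta}\lambda+W\Big(\frac{3r}\lambda\Big)^2=\rho r+O(r^2).
\]
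Fix $r$ so small that this is at most $r$, and let $G(h)=\sum_ur^{|u|}\gamma_u(h)$. Summing (\ref{rec}) gives
\[
G(E_i^th)\le\sum_{u\not\ni i}r^{|u|}\gamma_u(h)+r\sum_{u\not\ni i}r^{|u|}\gamma_{u\cup\{i\}}(h)=G(h).
\]
With $f=p_j(y|\cdot)$, this and (\ref{expand}) yield
\[
|F(t)|\le G(P_t^{\,T}f^t)\le G(f^t)\le\sum_u(3r)^{|u|}\gamma_u(f)\le W.
\]

At $t=1$ we may take $\delta=0$ in (\ref{rec}). Writing $E_i=E_i^1$, we obtain
\begin{equation}\label{first}
\gamma_m(E_ih)\le\gamma_m(h)+c_{im}\gamma_i(h)\quad(m\ne i),\qquad\gamma_i(E_ih)=0.
\end{equation}
For weights $r_m\in[0,1]$, it follows that
\[
\sum_mr_m\gamma_m(E_ih)\le\sum_{m\ne i}r_m\gamma_m(h)+\rho\gamma_i(h).
\]
Applying this for $i=1,\dots,s$ replaces each weight $1$ by $\rho$ in turn, so $\sum_m\gamma_m(P_1h)\le\rho\sum_m\gamma_m(h)$. Hence $\osc(P_1^{\,T}f)\le\rho^TW/\lambda$. The second claim follows because $\int P_1^{\,T}f\,d\pi=\int f\,d\pi=\pi_j(y)$.
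\end{proof}

We now show that the marked sweeps turn $F(t)$ into an integral to which Lemma \ref{points} applies.

\begin{thm}\label{variation}
For $t\in[0,t_0]$ and all $s,T,j$ and $y$,
\[
\int Y_{j,y}(t,U)\,dU=F_{j,y}(t)\qquad\text{and}\qquad\|Y_{j,y}(t,\cdot)\|_*\le W.
\]
\end{thm}

\begin{proof}
Let $H_n(x,z)$ be the mean output when the last $n$ updates are run from the state $(x,z)$. For fixed $U$ the output is holomorphic in $z$ on $\max_m|z_m|<2L$ and bounded by $W$. Hence $H_n$ is holomorphic there too. Let $h_n$ be the result of applying the corresponding $n$ operators $E_i^t$ to $p_j^t(y|\cdot)$. We claim that
\[
H_n(x,\xi)=h_n(\xi x)\qquad\text{for }\xi\in\{0,1\}^s.
\]
For $n=0$ this is the identity $\tilde f(x,t\xi)=f^t(\xi x)$. Suppose that it holds for $n$ and that the preceding update is at coordinate $i$. Put $\theta=\xi x$. If the new position is $y'$, then $w=w(y')=p_i^t(y'|\theta)$. Lemma \ref{coin}(b), applied to the $i$th mark, gives
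\[
H_{n+1}(x,\xi)=\int\big[(1-w(y'))h_n(\theta^{i\leftarrow0})+w(y')h_n(\theta^{i\leftarrow y'})\big]\mu_i(dy').
\]
The first term integrates to zero because $\int w\,d\mu_i=1$. The second gives $E_i^th_n(\theta)$. This proves the claim, and the case $n=sT$, $x=\xi=0$ is the first assertion.

For the second, note that at every stage each $x_m$ is a nondecreasing function of a single coordinate of $U$, possibly constant. Consequently
\begin{equation}\label{hk}
\|f_u(x)\|_*\le3^{|u|}\|\partial_uf\|_\infty.
\end{equation}
To see this, round $x$ down to a fine grid. Then $f_u$ becomes a sum over the grid cells of $[0,1]^u$. Each term is the integral of $\partial_uf(\cdot\,;0)$ over the cell, times the indicator that $x_u$ dominates the upper vertex of the cell. That indicator defines a corner of order at most $|u|$ in $U$. The sums converge uniformly as the grid is refined, which proves (\ref{hk}).

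Suppose that $\|z_m\|_*\le L$ for all $m$, as holds initially. The component of $p_i(x_i|\cdot)$ indexed by $u\not\ni i$, evaluated at $x$, is $(p_i)_u(x)+(p_i)_{u\cup\{i\}}(x)$. Since $3tL\le\lambda$, (\ref{hk}) gives
\[
\|w\|_*\le\sum_{u\not\ni i}\big(\|\partial_up_i\|_\infty+3\|\partial_{u\cup\{i\}}p_i\|_\infty\big)(3tL)^{|u|}\le\frac3\lambda\|p_i\|_\lambda\le B.
\]
By Lemma \ref{coin}(a), the new mark also has norm at most $L$. The bound therefore holds throughout, and
\[
\|Y_{j,y}\|_*\le\sum_{u\not\ni j}\|\partial_up_j\|_\infty(3tL)^{|u|}\le W.\qedhere
\]
\end{proof}

The polynomial $\tilde p_i$ has exponentially many terms and is needed at complex arguments. It can nevertheless be found from few values of $\ell$ on $\Theta$.

\begin{thm}\label{eval}
Let $x\in\Theta$, $\max_m|z_m|\le\lambda/26$ and $0<\eta\le1/2$. Then $\tilde p_i(y|x,z)$ can be computed to within $\eta$ from $(\eta^{-1}\log s)^C$ values of $\ell$, each accurate to $\eta^C$, in $s(\eta^{-1}\log s)^C$ operations.
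\end{thm}

\begin{proof}
Let $f=p_i(y|\cdot)$. We have
\[
\frac1{f(\theta)}=\int_0^1\exp\big(\ell(\theta^{i\leftarrow Q_i(a)})-\ell(\theta^{i\leftarrow y})\big)\,da.
\]
The integrand is at least $e^{-A}$ and has total variation at most $Ae^A$. An $n$-point Riemann sum therefore gives $f(\theta)$ to within $C/n$, even if the values of $\ell$ have errors $1/n$.

Next suppose that $z\in[0,\lambda/2]^s$. Put $\xi_m(U)=1_{\{U_m\ge1-z_m\}}$, so that $\tilde f(x,z)=\int f(\xi(U)x)\,dU$. Estimate this integral by the average over $\mathcal P(s,\eta')$. Each $\xi^u$ is the indicator of a corner of order $|u|$. By (\ref{taylor}) and Lemma \ref{points}, for every $k$ the error is at most
\[
\eta'\sum_{|u|\le k}3^{|u|}\gamma_u(f)+2\sum_{|u|=k}\gamma_u(f)z^u\le W(3/\lambda)^k\eta'+2^{1-k}W.
\]
An accuracy $\eta''\le1/2$ is thus reached with $k=O(\log(1/\eta''))$ and $\eta'=(\eta'')^C$.

For complex $z$, put $b=\lambda/26$ and
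\[
z_m(\tau)=\operatorname{Re}z_m+2\tau\operatorname{Im}z_m+2b(1+4\tau^2).
\]
Then $z(\tau)=z$ at $\tau=\sqrt{-1}/2$. Also $|z_m(\tau)|\le13b=\lambda/2$ for $|\tau|\le1$, and $z_m(\tau)\ge0$ for $\tau\in[0,1/5]$. The polynomial $\tilde f(x,z(\tau))$ is bounded by $W$ on the unit disc. Apply Lemma \ref{extra}(a) with $x_*=\sqrt{-1}/2$, $h=1/5$ and $n=O(\log(1/\eta))$. The weights have absolute sum at most $\eta^{-C}$, so it suffices to use the real case $n$ times with $\eta''=\eta^C$, for a larger $C$.
\end{proof}

\begin{thm}\label{main}
Assume (\ref{dob}) and (\ref{geo}). There is $C=C(A,\rho)$ such that, for every product prior, every $s\ge3$ and $0<\eps\le1/2$, the new algorithm returns functions with
\[
\max_j\|\hat\pi_j-\pi_j\|_\infty\le\eps
\]
using at most $s(\eps^{-1}\log s)^C$ evaluations of $\ell$ and $s^2(\eps^{-1}\log s)^C$ operations. The evaluations need only be accurate to $\eps^C$.
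\end{thm}

\begin{proof}
We first check that errors do not accumulate in the marked sweeps. Compute each value of $\tilde p_i$ to within $\eta$ by Theorem \ref{eval}, and each value of $\zeta$ to within $\eta$ by truncating (\ref{zeta}). By induction, the computed quantities satisfy $|\hat w|\le W+\eta\le B-1$ and $|\hat z_m|\le2L$. In particular $|t\hat z_m|\le\lambda/26$, as Theorem \ref{eval} requires.

By Cauchy's estimate, $\zeta$ is $L$-Lipschitz in $w$ on $|w|\le B-1$. On $\max_m|z_m|\le2L$, the map $z\mapsto\tilde p_i(y|x,tz)$ has Lipschitz constant in the maximum norm at most
\[
\sum_{u\ne\emptyset}\|\partial_up_i\|_\infty\,|u|\,t\,(2Lt)^{|u|-1}\le\frac{tW}\lambda\le\frac1{52L}.
\]
The positions $x$ are exact. So if all marks have error at most $4L\eta$, the new mark has error at most $\eta+L(\eta+4\eta/52)\le4L\eta$. Every output therefore has error at most $2\eta$. By Theorem \ref{variation} and Lemma \ref{points}, the average over $\mathcal P(2sT,\eta)$ is within $(W+2)\eta$ of $F_{j,y}(t_a)$.

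Now choose $T=O(\log(1/\eps))$ with $\rho^TW/\lambda\le\eps/4$. Take the nodes and weights of Lemma \ref{extra}(b) for accuracy $\eps/(4W)$, with $\delta$ from Theorem \ref{analytic}. Choose $\eta=\eps^C$ so that $(W+2)\eta\sum_a|\beta_a|\le\eps/4$. By Theorem \ref{analytic}, step 3 then gives $\pi_j(y)$ to within $3\eps/4$. A spacing of at most $\eps/(4Ae^A)$ in $y$ adds at most $\eps/4$.

There are at most $(\eps^{-1}\log s)^C$ runs of the marked sweeps. Each run uses Theorem \ref{eval} a total of $sT+O(s/\eps)$ times, which gives the stated cost.
\end{proof}

The marginal likelihood follows by successive conditioning, as in Chib (1995).

\begin{cor}
Under (\ref{dob}) and (\ref{geo}), $Z$ can be computed deterministically to relative error $\eps$ with $(s/\eps)^C$ evaluations and operations.
\end{cor}

\begin{proof}
Let $Z_j$ be the normalising constant when $\mu_1,\dots,\mu_j$ are replaced by point masses at $0$. These models still satisfy (\ref{dob}) and (\ref{geo}), and $Z_0=Z$, $Z_s=e^{\ell(0)}$. The ratio $Z_j/Z_{j-1}\ge e^{-A}$ is the $j$th marginal density of model $j-1$ at $0$. Compute each ratio to within $c\eps/s$ and multiply.
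\end{proof}

\section{Limits of deterministic point sets}

The lower bounds in this section hold already for the uniform prior, for the first marginal alone, and for error measured in $L_1$.

\subsection{Geometric growth is the threshold}

\begin{thm}\label{lower}
For an integer $1\le d\le s-1$, put
\[
b_d=\min\Big\{\frac\rho{36},\ \frac{M_1}{12},\ \inf_{k\ge2}\frac{M_k\,(k-1)!}{12^kd^{k-2}}\Big\}.
\]
If $\eps<b_d/64$, then $N(\eps,s)>\frac12e^{d/8}$.
\end{thm}

\begin{proof}
Define $C^1$ functions $\chi_a$ on $[0,1]$, indexed by $a\in\mathbb Z/4\mathbb Z$, as follows. On $[a/4,(a+1)/4]$, for $a=0,\dots,3$, put $\chi_{a+1}(y)=3x^2-2x^3$ with $x=4y-a$, put $\chi_a=1-\chi_{a+1}$, and let the other two vanish. These functions are nonnegative and sum to one. Each has integral $1/4$ and derivative at most $6$ in modulus.

Suppose that an algorithm uses at most $\frac12e^{d/8}$ points when $\ell=0$. Call a word $a\in(\mathbb Z/4\mathbb Z)^d$ \emph{occupied} if $\prod_{j=1}^d\chi_{a_j}(\theta_{j+1})>0$ at one of these points. Let $g(a)$ be the Hamming distance from $a$ to the occupied words, divided by $d$, with $g=1$ if there are none. Put
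\[
\phi(\theta)=\sum_ag(a)\prod_{j=1}^d\chi_{a_j}(\theta_{j+1}).
\]
Then $0\le\phi\le1$, and $\phi$ vanishes at every point used.

Each point allows at most two letters in each position. By Hoeffding's inequality, a uniformly random word is within distance $d/4$ of the words occupied by a given point with probability at most $e^{-d/8}$. So $g\ge1/4$ with probability at least $1/2$, and $\int\phi\ge1/8$.

A mixed difference of $g$ of order $k\ge1$ is at most $2^{k-1}/d$. Hence $\|\partial_v\phi\|_\infty\le12^{|v|}/d$ for $v\ne\emptyset$. Let $b=b_d$ and $\ell_\pm=\pm b(\theta_1-\frac12)\phi$. These functions depend on $d+1$ variables. They satisfy $\Gamma_1\le12b$ and
\[
\Gamma_k\le\binom d{k-1}\frac{12^kb}d\le\frac{12^kd^{k-2}b}{(k-1)!}\le M_k\qquad(k\ge2).
\]
Also $\Gamma_2\le144b\le4\rho$, so (\ref{dob}) holds by (\ref{suff}).

The algorithm receives only zeros from $\ell_+$ and $\ell_-$, and so gives the same answer for both. By symmetry they have the same normalising constant $Z\le2$, and
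\[
|\pi_1^+(y)-\pi_1^-(y)|=\frac2Z\int\sinh\big(b|y-\tfrac12|\phi\big)\,d\theta\ge\frac b8|y-\tfrac12|.
\]
The two marginals are at least $b/32$ apart in $L_1$. The error for one of them is therefore at least $b/64$.
\end{proof}

\begin{thm}\label{dichotomy}
If $\sup_kM_k^{1/k}<\infty$, then $N(\eps,s)\le s(\eps^{-1}\log s)^C$ for some $C$. If $M_k^{1/k}\to\infty$, then $N(\eps,s)$ is not bounded by any polynomial in $s$ and $1/\eps$. In particular, when $M_k^{1/k}$ is nondecreasing, a polynomial bound holds if and only if $M_k^{1/k}$ is bounded.
\end{thm}

\begin{proof}
The first claim is Theorem \ref{main}. For the second, fix $\Lambda\ge1$. There is $a>0$ with $M_k\ge a\Lambda^k$ for all $k$. Then
\[
\frac{M_k(k-1)!}{12^kd^{k-2}}\ge\frac{a\Lambda d}{12}\,\frac{(k-1)!}{(12d/\Lambda)^{k-1}}\ge\frac a{12}e^{-12d/\Lambda}.
\]
By Theorem \ref{lower}, there is $c_\Lambda>0$ such that $N(c_\Lambda e^{-12d/\Lambda},d+1)>\frac12e^{d/8}$ for all $d\ge2$. Letting $d\to\infty$, any polynomial bound must have degree at least $\Lambda/96$ in $1/\eps$. But $\Lambda$ is arbitrary.
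\end{proof}

Taking $M_k=A^k$ and $\Lambda=A$ in this argument shows that the exponent in Theorem \ref{main} must grow at least linearly with $A$.

\subsection{Finitely many bounded orders}

The upper bound below updates pseudorandom subsets of the coordinates, an idea that goes back to Ajtai and Wigderson (1989). It also thins a measure while preserving its moments, as in Litterer and Lyons (2012).

\begin{thm}\label{finite}
Fix $K\ge2$ and $A\ge1$. Let $M_k=A$ for $k\le K$ and $M_k=\infty$ for $k>K$. Put $m=\min\{s,\eps^{-1/(K-2)}\}$ if $K\ge3$, and $m=s$ if $K=2$. There are $s_0$ and $\eps_0>0$, depending only on $A,K,\rho$, such that for $s\ge s_0$ and $\eps\le\eps_0$,
\[
c\,m\le\log N(\eps,s)\le C\,m\log^2(s/\eps).
\]
For $K\ge3$ and fixed $\eps$, $N(\eps,s)$ is bounded by a polynomial in $s$.
\end{thm}

\begin{proof}
Here $b_d\ge cd^{2-K}$. Theorem \ref{lower}, with $d$ a small multiple of $m$, gives the lower bound. The upper bound takes four steps.

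\emph{Step 1: rounding.} Let $q=\lceil Cs/\eps\rceil$ and $\mathcal G=\{0,1/q,\dots,1\}$. Replace each $\mu_i$ by its image under rounding down to $\mathcal G$. This changes $\pi_i(y)$ by a factor between $e^{-2As/q}$ and $e^{2As/q}$, and increases each $c_{ij}$ by at most $e^{2A/q}-1$. After replacing $\rho$ by $(1+\rho)/2$ and $\eps$ by $\eps/2$, we may therefore assume that the priors live on $\mathcal G$ and that the marginals are needed only on $\mathcal G$. The full grid gives $\log N\le s\log(q+1)$, which settles the case $m=s$. From now on let $k=K-1\ge2$.

\emph{Step 2: a contracting chain.} The chain rule, as in Lemma \ref{cond}, gives
\[
\sum_{u\not\ni i,\ |u|\le k}\|\partial_up_i\|_\infty\le C,
\]
since only derivatives $\partial_{v\cup\{i\}}\ell$ with $|v|\le k$ occur. Use (\ref{rec}) with $t=1$ and $\delta=0$, so that $a_\emptyset=0$. Put $\rho'=(1+\rho)/2$, and fix $r>0$ so small that $\sum_{1\le|v|\le k}a_vr^{|v|}\le\rho'r$ for every $i$. For $w\in[0,r]^s$ define
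\[
[h]_w=\sum_{1\le|u|\le k}w^u\gamma_u(h),
\]
and write $[h]$ when all $w_j=r$. Summing (\ref{rec}) gives $[E_ih]_w\le[h]_{w'}$, where $w'=w^{i\leftarrow\rho'r}$.

Let $\alpha\le1/2$ be a power of $1/2$. Let $S$ be a random set that contains each coordinate with probability $\alpha$, these events being $k$-wise independent. We may take $S$ uniform on a list of at most $(2\max\{s,1/\alpha\})^k$ sets. To do so, evaluate a random polynomial of degree less than $k$ over a binary field at $s$ distinct elements, and select those at which the first $\log_2(1/\alpha)$ bits of the value vanish.

Let $E_S=\prod_{i\in S}E_i$, in increasing order, and $P=\mathbb E\,E_S$. The kernel $P$ preserves $\pi$. We have $[E_Sh]\le[h]_w$, where $w_j=\rho'r$ on $S$ and $w_j=r$ elsewhere. Every nonempty $u$ meets $S$ with probability at least $\alpha$, so
\begin{equation}\label{contract}
[Ph]\le(1-(1-\rho')\alpha)[h].
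\end{equation}

\emph{Step 3: a sparse substitute for $P$.} Fix $x\in\mathcal G^s$ and $S$, and consider states $\theta$ that agree with $x$ outside $S$. For $i\in S$ and $y\in\mathcal G$, expand $\ell(\theta^{i\leftarrow y})-\ell(\theta^{i\leftarrow0})$ in the f-ANOVA anchored at $x$, and keep the orders below $k$. By (\ref{taylor}), the error is at most
\[
e_i=\sum_{v\subseteq S\setminus\{i\},\ |v|=k}\|\partial_{v\cup\{i\}}\ell\|_\infty,\qquad\text{and}\qquad\mathbb E\,e_i\le A\alpha^k.
\]
The truncations are determined by the values of $\ell$ at grid points that differ from $x$ in at most $k$ coordinates. There are at most $(s(q+1))^k$ of these.

Exponentiating and normalising the truncations gives updates $\hat E_i$ within total variation distance $e_i$ of $E_i$. Replacing the updates one at a time,
\[
|\hat E_Sh(x)-E_Sh(x)|\le\sum_{i\in S}e_i\,\gamma_i\Big(\prod_{j\in S,\ j>i}E_j\,h\Big).
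\]
Let $\mathcal D=\sum_{n\ge0}\mathcal C^n$, where $\mathcal C=(c_{ij})$. Entrywise $\mathcal C\mathcal D\le\mathcal D$. By (\ref{first}), the quantity $\bar\gamma_i(h)=\sum_j\gamma_j(h)\mathcal D_{ji}$ therefore cannot increase when any update is applied to $h$. Moreover $\gamma_i\le\bar\gamma_i$ and $\sum_i\bar\gamma_i(h)\le[h]/(r(1-\rho))$. The mean over $S$ of the last display is thus at most $A\alpha^k\sum_i\bar\gamma_i(h)\le C\alpha^k[h]$.

The probability measure $\hat E_S(x,\cdot)$ is known without further evaluations. By Carath\'eodory's theorem, some probability measure on at most $(s(q+1))^{k-1}+1$ of its atoms has the same $(k-1)$-dimensional marginals. By (\ref{taylor}), substituting this measure changes the mean of $h$ by at most $2\sum_{u\subseteq S,\,|u|=k}\gamma_u(h)$. The mean of this bound over $S$ is at most $C\alpha^k[h]$. Averaging the thinned measures over $S$ defines a Markov kernel $\hat P$ on $\mathcal G^s$ with
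\begin{equation}\label{onestep}
|\hat Ph(x)-Ph(x)|\le C\alpha^k[h]\qquad\text{for all }h\text{ and }x.
\end{equation}

\emph{Step 4: iteration.} For $f=p_j(y|\cdot)$ we have $[f]\le C$. Telescoping with (\ref{contract}) and (\ref{onestep}) gives
\[
|\hat P^nf(0)-\pi_j(y)|\le C\alpha^k\sum_{l<n}[P^lf]+\frac{[P^nf]}r\le C\alpha^{k-1}+Ce^{-c\alpha n}.
\]
Take $\alpha$ of order $\eps^{1/(K-2)}$ and $n=O(\alpha^{-1}\log(1/\eps))$, so that this is at most $\eps$. Each state has at most $(s/\eps)^C$ successors under $\hat P$. Finding them, or finding all the values $p_j(y|x)$, takes at most $(s/\eps)^C$ evaluations. Enumerating all paths of length $n$ gives
\[
\log N\le C\eps^{-1/(K-2)}\log(1/\eps)\log(s/\eps),
\]
which proves both remaining claims.
\end{proof}

After Step 1, an exact Gibbs update costs $q+1$ evaluations. By (\ref{first}) and Hoeffding's inequality, $O(\eps^{-2}\log(s/\eps))$ independent runs of $O(\log(1/\eps))$ sweeps find all marginals with probability at least $2/3$. This uses only (\ref{dob}) and bounds on $\Gamma_1$ and $\Gamma_2$. Whenever $M_1$ and $M_2$ are finite, the lower bounds above therefore separate MCMC from every deterministic method.

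\subsection{Point sets fixed in advance}

In the new algorithm, the points at which $\ell$ is evaluated depend on the marks, and hence on earlier values. Some dependence of this kind is necessary.

\begin{thm}\label{fixed}
Let $1\le n\le s-1$ and $\eps<\rho\,169^{-n}/96$. Suppose that an algorithm evaluates $\ell$ at $N$ points chosen independently of $\ell$, and has error at most $\eps$ for the uniform prior and every $\ell$ satisfying (\ref{dob}) and (\ref{geo}). Then
\[
N>\frac12\Big\lfloor\frac{s-1}n\Big\rfloor^n.
\]
In particular, $N$ is not bounded by any polynomial in $s$ and $1/\eps$.
\end{thm}

\begin{proof}
Put $x_j=2\theta_j-1$ and $m=\lfloor(s-1)/n\rfloor$. Choose $n$ disjoint blocks of $m$ coordinates from $\{2,\dots,s\}$. Let $\Phi(x)\in\mathbb R^{m^n}$ list the products of one variable from each block. Let $\Pi$ be the projection on the orthogonal complement of the vectors $\Phi(x)$ at the $N$ points, and suppose that $N\le m^n/2$.

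For uniformly random signs $\varsigma$, the matrix $\mathbb E\,\Phi(\varsigma)\Phi(\varsigma)^\top$ is the identity. So some $\varsigma$ has $\|\Pi\Phi(\varsigma)\|_2^2\ge m^n/2$. Put
\[
\phi(x)=m^{-n}\langle\Pi\Phi(\varsigma),\Phi(x)\rangle.
\]
This polynomial vanishes at all $N$ points and has $\phi(\varsigma)\ge1/2$. By the Cauchy--Schwarz inequality, its coefficients have absolute sum at most one. Let
\[
\ell_\pm=\frac14\sum_{j\ge2}\varsigma_jx_j\pm bx_1\phi(x),\qquad b=\frac{\rho\,13^{-n}}6.
\]
In the variables $\theta$ we have $\sum_u\|\partial_u(bx_1\phi)\|_\infty\le3^{n+1}b\le\rho/2$. So $\Gamma_k(\ell_\pm)\le1$ for all $k$, and (\ref{dob}) holds by (\ref{suff}). The algorithm cannot distinguish $\ell_+$ from $\ell_-$.

Let $\nu$ be the product measure with density proportional to $\exp(\frac14\sum_{j\ge2}\varsigma_jx_j)$. Under $\nu$, $x_j$ has mean $\kappa\varsigma_j$, where $\kappa=\coth(1/4)-4>1/13$. Hence $\int\phi\,d\nu=\kappa^n\phi(\varsigma)\ge13^{-n}/2$. The two marginal densities equal $\int e^{\pm bx_1\phi}d\nu$ divided by a common constant that is at most $2$. Using $|\sinh a-a|\le|a|^3$ for $|a|\le1$,
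\[
|\pi_1^+-\pi_1^-|\ge\Big|\int\sinh(bx_1\phi)\,d\nu\Big|\ge b|x_1|\Big(\frac{13^{-n}}2-b^2\Big)\ge\frac{b|x_1|13^{-n}}4.
\]
Their $L_1$ distance is at least $\rho\,169^{-n}/48>2\eps$, a contradiction.
\end{proof}

\section{Examples}

\subsection{Regression with skewed or multi-modal priors}

Let $\ell(\theta)=\sum_a\psi_a(\sum_jX_{aj}\theta_j)$, where $|\psi_a^{(k)}|\le k!\,\tau^k$ on the relevant range for $k\ge1$. Suppose that every row and column of $X$ has absolute sum at most $R$. Then
\[
\Gamma_k\le\max_i\sum_a|X_{ai}|\,k!\,\tau^k\frac{R^{k-1}}{(k-1)!}\le(2\tau R)^k,
\]
so (\ref{geo}) holds. For logistic regression we may take $\tau=1$, and $|\psi_a''|\le1/4$. By (\ref{suff}), Theorem \ref{main} then applies whenever
\[
\max_i\sum_{j\ne i}\sum_a|X_{ai}X_{aj}|\le16\rho.
\]
The priors may be Beta distributions, mixtures or spike and slab distributions on $[0,1]$. Dense designs are allowed, such as $s\times s$ matrices with entries of modulus at most $3/s$. In that case all subsets of the parameters can interact. The algorithm is not told $X$ or the $\psi_a$.

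\subsection{Smooth classes beyond the threshold}

Let $M_k=(k!)^\beta$ for some $\beta>0$, however small. Mixed derivatives of every order are then bounded uniformly in the dimension, and the Gibbs sampler has polynomial cost. Yet $M_k^{1/k}\to\infty$. By Theorem \ref{dichotomy}, no deterministic method has polynomial cost on this class.

\section{Discussion}

For posteriors on a cube with a product prior that satisfy Dobrushin's condition, we have located the boundary of the programme of Joshi, Brown and Joe (2016). If the interactions involving each parameter grow at most geometrically with their order, the number of deterministic evaluations is nearly linear in the dimension. If the bounds satisfy $M_k^{1/k}\to\infty$, with $M_1$ and $M_2$ finite, MCMC keeps a superpolynomial advantage. In both cases the point set must respond to the posterior if it is to have polynomial size.

These are results about complexity. The exponent in Theorem \ref{main} is very large, mainly because of the extrapolation in $t$, and we do not claim that the algorithm is competitive in practice. Its best possible dependence on $A$ is open. The upper bound of Theorem \ref{finite} counts evaluations only. The lower bounds concern algorithms that see only values of $\ell$, so they do not exclude faster methods for a model given by a formula.

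We have also assumed a known bounded support and weak dependence. It would be useful to know whether Dobrushin's condition can be replaced by rapid mixing alone. Since that condition enters Theorem \ref{main} only through Theorem \ref{analytic}, any other argument that bounds $F$ near $[0,1]$ and gives geometric convergence at $t=1$ would extend the result.

\appendix

\section*{A1. Proof of Lemma \ref{points}}

Let $m=\lceil2\log_2(2/\eta)\rceil$ and $\beta=2^{-m-1}\eta$. Each coordinate of a point will have $m$ binary digits, followed by zeros. Number the digit positions $\nu=1,\dots,Dm$. Let $\mathcal Q$ consist of the first $\lceil2m\log_2(Dm)/\beta\rceil$ primes, and let $\mathbb F$ be the smallest binary field with at least $2\max\mathcal Q/\beta$ elements. For each $(q,a,b)\in\mathcal Q\times\mathbb F^2$, take the point whose digit in position $\nu$ is
\[
\operatorname{Tr}\big(a\,b^{\,\nu\bmod q}\big)\in\{0,1\}.
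\]
This is the powering construction of Alon et al.\ (1992), a digital analogue of a union of Korobov lattices, with the exponents reduced modulo $q$. Its size and cost are as stated.

Let $S$ be a nonempty set of at most $m$ positions, and fix $\nu_0\in S$. At most $m\log_2(Dm)$ primes divide one of the nonzero differences $\nu-\nu_0$, $\nu\in S$. For any other $q$, the polynomial $\sum_{\nu\in S}X^{\nu\bmod q}$ is nonzero over $\mathbb F$, and so vanishes at a fraction at most $\beta/2$ of the elements $b$. When it does not vanish, the parity of the digits in $S$ is balanced as $a$ varies. Each such parity therefore has bias at most $\beta$. By Fourier inversion, the frequency of any pattern on at most $m$ positions is within $\beta$ of its uniform probability.

Let $J$ be a corner of order $k$. For each restricted coordinate in turn, read digits until the resulting dyadic interval lies inside or outside the restricting interval. At each depth at most one dyadic interval is undecided. Under the uniform distribution, the numbers $n_j$ of digits needed are independent and satisfy $\Pr(n_j>n)\le2^{-n}$. Hence $\mathbb E\,2^{n_j/2}\le\sum_{n\ge1}2^{-n/2}<3$, and
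\[
\Pr\Big(\sum_jn_j>m\Big)\le3^k2^{-m/2}.
\]
Stop the procedure after $m$ digits in total. It has at most $2^m$ outcomes, each a pattern on at most $m$ positions. The proportion of $\mathcal P$ in $J$ therefore differs from the volume of $J$ by at most $2^m\beta+3^k2^{-m/2}\le3^k\eta$. The lemma follows by taking absolutely convex combinations and uniform limits. \qed

\section*{A2. Proof of Lemma \ref{coin}}

The functions $\omega^{\pm1}$ start at $1$ and have total variation less than $7$. Approximating them by step functions gives $\|\omega^{\pm1}\|_*\le22$. Hence $\|\sigma\|_*\le1/(6B)$ and $\|1/\sigma\|_*\le2904B$. If $\|w\|_*\le B$, then, since $B\ge10$,
\[
\Big\|\binom{nw}{n+1}\Big\|_*\le\frac{(n(B+1))^{n+1}}{(n+1)!}\le(e(B+1))^{n+1}\le(3B)^{n+1}.
\]
The $n$th term of the series in (\ref{zeta}) has norm at most $3B\,2^{-n}$. So $\|\zeta\|_*\le2908B\le L$. Constant $w$ is a special case, and (a) follows.

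For (b), fix $w$ and regard (\ref{zeta}) as a Laurent series in $\sigma$. It converges for $0<|\sigma|<1/(3B)$. By the Lagrange inversion formula it equals $1/v(\sigma)$, where $v(\sigma)$ is the inverse near $0$ of $\sigma=v(1-v)^{-w}$. The mean of $\zeta^n$ over $U$ is its constant Laurent coefficient. Changing variables in the residue, for $n\ge1$ this coefficient is
\[
\operatorname*{Res}_{\sigma=0}\ v^{-n}\frac{d\sigma}\sigma=\operatorname*{Res}_{v=0}\ v^{-n}\Big(\frac1v+\frac w{1-v}\Big)dv=w.
\]
The Taylor series of $H$ converges uniformly on $|z|\le L$. Integrating it term by term gives $H(0)+w(H(1)-H(0))$. \qed

\section*{A3. Proof of Lemma \ref{extra}}

(a) Every node is within distance $|x_*|+h<1$ of $x_*$. Hence
\[
\sum_a|\beta_a|\le\sum_a\frac{(n/h)^{n-1}}{(a-1)!\,(n-a)!}=\frac{(2n/h)^{n-1}}{(n-1)!}\le(2e/h)^n.
\]
Let $V(x)=\prod_a(x-ah/n)$. By Hermite's formula, the interpolation error is the mean over the unit circle of $xg(x)V(x_*)/((x-x_*)V(x))$. On that circle $|V(x)|\ge(1-h)^n$, while $|V(x_*)|\le(|x_*|+h)^n$. This gives the bound.

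(b) We use a logarithmic map, as in Barvinok (2016). Put
\[
d=\delta/2,\qquad\alpha=1-e^{-1-1/d},\qquad\varphi(x)=-d\log(1-\alpha x).
\]
On the closed unit disc, $-d\le\operatorname{Re}\varphi\le1+d$ and $|\operatorname{Im}\varphi|\le1.6d$. So $\varphi$ takes values in $\Omega_\delta$. Moreover $\varphi$ increases on $[0,1]$, with $\varphi(0)=0$ and $\varphi(x_*)=1$ at $x_*=(1-e^{-1/d})/\alpha<1$. Choose $h>0$ with $x_*+2h<1$ and $\varphi(h)\le t_0$. Apply (a) to $g=F\circ\varphi$, and set $t_a=\varphi(ah/n)$. \qed

\section*{References}

\rf Ajtai, M. and Wigderson, A. (1989). Deterministic simulation of probabilistic constant depth circuits. \emph{Advances in Computing Research} 5, 199--222.
\rf Alon, N., Goldreich, O., H\aa stad, J. and Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures Algorithms} 3, 289--304.
\rf Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
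\rf Barvinok, A. and Barvinok, N. (2021). More on zeros and approximation of the Ising partition function. arXiv:2005.11232.
\rf Brown, P. T., Joshi, C., Joe, S. and Rue, H. (2021). A novel method of marginalisation using low discrepancy sequences for integrated nested Laplace approximations. \emph{Comput. Statist. Data Anal.} 157. arXiv:1911.09880.
\rf Chen, S., Dick, J. and Owen, A. B. (2011). Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. \emph{Ann. Statist.} 39, 673--701.
\rf Chen, X., Feng, W., Guo, H., Zhang, X. and Zou, Z. (2024). Deterministic counting from coupling independence. arXiv:2410.23225.
\rf Chib, S. (1995). Marginal likelihood from the Gibbs output. \emph{J. Amer. Statist. Assoc.} 90, 1313--1321.
\rf Dobrushin, R. L. (1968). The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.} 13, 197--224.
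\rf Even, G., Goldreich, O., Luby, M., Nisan, N. and Veli\v ckovi\'c, B. (1998). Efficient approximation of product distributions. \emph{Random Structures Algorithms} 13, 1--16.
\rf F\"ollmer, H. (1982). A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.} 46, 387--395.
\rf Gamarnik, D. and Smedira, D. (2024). Integrating high-dimensional functions deterministically. arXiv:2402.08232.
\rf Hinrichs, A., Novak, E., Ullrich, M. and Wo\'zniakowski, H. (2014). The curse of dimensionality for numerical integration of smooth functions. \emph{Math. Comp.} 83, 2853--2863.
\rf Joshi, C., Brown, P. T. and Joe, S. (2016). Improving grid based Bayesian methods. arXiv:1609.09174.
\rf Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Wo\'zniakowski, H. (2010). On decompositions of multivariate functions. \emph{Math. Comp.} 79, 953--966.
\rf Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.} 22, 1301--1327.
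\rf Liu, J., Wang, C., Yin, Y. and Yu, Y. (2024). Phase transitions via complex extensions of Markov chains. arXiv:2411.06857.
\rf Rue, H., Martino, S. and Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. \emph{J. R. Stat. Soc. B} 71, 319--392.
\rf Scheichl, R., Stuart, A. M. and Teckentrup, A. L. (2017). Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 5, 493--518.
\rf Sloan, I. H. and Wo\'zniakowski, H. (1998). When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? \emph{J. Complexity} 14, 1--33.
\rf Yi, Z. (2026). Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079.
\rf Yin, Y. and Zhang, X. (2026). Deterministic approximate counting beyond bounded degree. arXiv:2611.41741.

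\end{document}
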